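\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}

\title{\bf Marginal Regression on Transient State Occupation Probabilities with Spatially Dependent Clusters: A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multicenter studies, time-varying covariate effects on the probability of occupying a transient state can be estimated by weighted functional generalized estimating equations. Zhou, Bakoyannis, Zhang and Yiannoutsos proved that this estimator is asymptotically Gaussian for independent and identically distributed clusters of bounded size, and left dependence between nearby clusters as an open problem. We solve this problem for strongly mixing clusters at irregular locations. The clusters may have different distributions and informative sizes, with no bound or moment condition on the sizes. Weak convergence holds under an integral condition that combines the mixing rate with the tail of the number of transitions. The same condition justifies simultaneous confidence bands and tests based on a spatial wild bootstrap. We also show that the condition cannot be weakened. Whenever the integral diverges, there is an intercept-only logistic model with the prescribed mixing and tail bounds in which the estimator is not uniformly root-$n$ consistent.
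\end{abstract}

\section{Introduction}
\label{s:intro}

The course of a chronic disease can often be recorded as a path through finitely many clinical states. Some of these states, such as remission or tumor response, can be entered and left, possibly many times. The probability of occupying such a state at time $t$, and the way it depends on treatment and patient characteristics, are then natural targets of an analysis.

For independent individuals, state occupation probabilities can be estimated without a Markov assumption \citep{AJ78,DS01}, and covariates can be handled by temporal process regression \citep{FYK04}. In multicenter studies, patients of the same center are dependent, and the size of a center may be related to their outcomes. The latter is called informative cluster size (ICS). In this setting, \citet{B21} studied nonparametric estimation and \citet{AD22} studied regression on pseudo-values. The work closest to ours is that of \citet{ZBZY22}, who weighted the equations of temporal process regression by inverse cluster size. Their main theorem gives an asymptotically linear representation, a Gaussian limit for the coefficient process, and the validity of a wild bootstrap. It assumes that the clusters are independent and identically distributed (i.i.d.) and of bounded size, that the members of a cluster are identically distributed given its size, and that the number of transitions has two moments. Functional Z-estimation with very large clusters has since been studied by \citet{YTT26}.

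Independence is doubtful when neighboring hospitals share staff, referral patterns or environmental exposures, and \citet{ZBZY22} name spatial dependence between clusters as a challenging extension. The limit theorems that we know of do not provide it. Central limit theorems for mixing random fields \citep{Bo82,De98,JP09} handle finitely many time points. Uniform central limit theorems are available for absolutely regular sequences \citep{DMR95}, for the empirical distribution function of a strongly mixing sequence with rate $O(r^{-1-\epsilon})$ \citep[Theorem 7.2]{Rio00}, and for strongly mixing time series arrays under conditions that trade mixing against bracketing numbers \citep{AP94,SS24}. These results concern linearly ordered data. \citet{KKS21} justify a spatial wild bootstrap for high-dimensional means of approximately stationary, absolutely regular fields. Related recent work treats mean estimation for spatial functional data \citep{DH26} and uniform inference on quantile effects under local network dependence \citep{JXYZ26}.

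The aim of this paper is to determine how much dependence between clusters the estimator can tolerate. Suppose that the clusters lie in a space of dimension $d$, that $\alpha(r)$ bounds their strong mixing coefficient at distance $r$, and that $\bar F$ bounds the tail of the average path variation within a cluster. We assume $\bar F(x)=O(x^{-q})$ for some $q>1$. We show that uniform root-$n$ consistency, weak convergence and bootstrap validity hold for all designs obeying these bounds if and only if
\begin{equation}\label{eq:J}
J=\int_0^\infty\Big\{L\big[\bar F(e^{x^2})\big]\Big\}^{1/2}dx<\infty,
\qquad\text{where}\quad L(u)=\int_0^u[\alpha^{-1}(y)]^d\,dy .
\end{equation}
No stationarity is needed, and the two restrictions on cluster size and composition are removed. For a bounded number of transitions, \eqref{eq:J} reduces to $\int_0^\infty r^{d-1}\alpha(r)dr<\infty$, the usual condition for a bounded variance at one time point. For recurrent states it can be strictly stronger.

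Section~\ref{s:method} describes the model, the estimator and the results. Section~\ref{s:examples} evaluates condition \eqref{eq:J} in examples, and Section~\ref{s:discuss} discusses its scope. All proofs are in the Appendix.

\section{Methodology}
\label{s:method}

\subsection{Notation and Assumptions}

There are $n$ clusters, and cluster $i$ has a random, finite number $M_i\ge1$ of members. We fix a transient state and a follow-up interval $[0,\tau]$. For member $j$ of cluster $i$, let $Y_{ij}(t)$ indicate that the state is occupied at time $t$. Let $X_{ij}(t)\in\mathbb R^{p+1}$ be a covariate vector whose first entry is 1. Let $Q_{ij}(t)$ indicate that the member is at risk and fully observed at time $t$; this is the product $S_{ij,h}(t)R_{ij,h}(t)$ of \citet{ZBZY22}. The data $O_i$ of cluster $i$ consist of $M_i$ and the processes
\[
Z_{ij}(t)=Q_{ij}(t)\big(Y_{ij}(t),X_{ij}^T(t)\big)^T,\qquad j=1,\dots,M_i .
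\]
Let $N_i(t)$ be the average over $j$ of the total variation of $Z_{ij}$ on $[0,t]$. With bounded baseline covariates and right censoring, $N_i(\tau)$ is the average number of observed entries into and exits from the state, up to a bounded additive term.

We model a member drawn at random from a cluster. Given an inverse link function $f$, we assume that
\begin{equation}\label{eq:model}
E\bigg[\frac1{M_i}\sum_{j=1}^{M_i}Q_{ij}(t)\,\phi[X_{ij}(t)]\,\big\{Y_{ij}(t)-f[\beta_0^T(t)X_{ij}(t)]\big\}\bigg]=0
\end{equation}
for all $i$, all $t$ and all bounded measurable $\phi$. This holds when the randomly drawn member follows the marginal regression model and has responses missing at random. It allows ICS and any dependence or heterogeneity within a cluster.

The clusters occupy nonrandom sites of a metric space, and $\dist(i,i')$ is the distance between the sites of clusters $i$ and $i'$. For $\sigma$-fields $\mathcal A$ and $\mathcal B$, write
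\[
a(\mathcal A,\mathcal B)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal A,\ B\in\mathcal B\}.
\]
Throughout, $\alpha$ and $\bar F$ are nonincreasing functions from $[0,\infty)$ to $[0,1]$ such that
\[
\alpha=1\text{ on }[0,1),\qquad \lim_{r\to\infty}\alpha(r)=0,\qquad
\bar F=1\text{ on }[0,4],\qquad \bar F(x)=O(x^{-q})
\]
for some $q>1$. We put $\alpha^{-1}(y)=\inf\{r\ge0:\alpha(r)\le y\}$. Finally, $\Lambda$ is a finite, nondecreasing, cadlag function on $[0,\tau]$. The semimetric $\Lambda(s,t)=|\Lambda(t)-\Lambda(s)|$ makes $[0,\tau]$ totally bounded.

\subsection{Estimation}

Let $v(b,x,t)>0$ be a weight function. Suppressing the time argument of the processes, define
\begin{align*}
A_i(b,t)&=\frac1{M_i}\sum_{j=1}^{M_i}Q_{ij}X_{ij}\,\dot f(b^TX_{ij})\,v(b,X_{ij},t)\,\{Y_{ij}-f(b^TX_{ij})\},\\
H_i(b,t)&=\frac1{M_i}\sum_{j=1}^{M_i}Q_{ij}X_{ij}X_{ij}^T\,\dot f(b^TX_{ij})^2\,v(b,X_{ij},t).
\end{align*}
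The estimator of \citet{ZBZY22} solves
\begin{equation}\label{eq:gee}
U_n(b,t)=\sum_{i=1}^nA_i(b,t)=0 .
\end{equation}
To have it defined for every sample, we let $\hat\beta_n(t)$ be any minimizer of $\|U_n(b,t)\|$ over $\|b\|\le c+1$, where $c$ is the arbitrarily large constant in the conditions below. Put
\[
\bar H_n(t)=\frac1n\sum_{i=1}^nEH_i[\beta_0(t),t],\qquad
\hat H_n(t)=\frac1n\sum_{i=1}^nH_i[\hat\beta_n(t),t].
\]
The influence functions and their estimates are
\[
\psi_i(t)=\bar H_n(t)^{-1}A_i[\beta_0(t),t],\qquad
\hat\psi_i(t)=\hat H_n(t)^{-1}A_i[\hat\beta_n(t),t].
\]

Independent bootstrap multipliers miss the covariances between clusters. We therefore use correlated multipliers, following the idea of \citet{Sh10} and \citet{KKS21}. Choose a bandwidth $\rho\ge1$ and a maximal set $\mathcal N_\rho$ of sites with mutual distances at least $\rho$. For $z\in\mathcal N_\rho$, let
\begin{equation}\label{eq:mult}
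w_z(i)=\Big[2-\frac{\dist(i,z)}{\rho}\Big]_+,\qquad
\varphi_z(i)=\frac{w_z(i)}{[\sum_{z'}w_{z'}(i)^2]^{1/2}},\qquad
\xi_i=\sum_{z\in\mathcal N_\rho}\varphi_z(i)\zeta_z,
\end{equation}
where the $\zeta_z$ are i.i.d.\ standard normal variables independent of the data. Each $\xi_i$ is standard normal. The bootstrap process is
\[
\hat W_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\xi_i\hat\psi_i(t).
\]
Given the data, its $l$th component has variance
\[
\hat\sigma_{nl}^2(t)=\frac1n\sum_{z\in\mathcal N_\rho}\Big[\sum_{i=1}^n\varphi_z(i)\hat\psi_{il}(t)\Big]^2,
\]
which is a spatial variance estimator of the type introduced by \citet{Co99}.

\subsection{Asymptotic Properties}

The sites, the distribution of the data and $\beta_0$ may change with $n$. The constants $c\ge1$ and $d\ge1$ and the functions $\alpha$, $\bar F$, $\Lambda$, $f$ and $v$ may not. The number $d$ need not be an integer. Probabilities are outer probabilities where necessary. We use the following regularity conditions.

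\begin{itemize}
\item[A1.] Distinct sites are at distance at least 1. For $1\le r\le R$, a ball of radius $R$ around a site contains at most $c(R/r)^d$ sites with mutual distances at least $r$.
\item[A2.] For all $r\ge1$ and all $i,i'$, possibly equal,
\[
a\Big(\sigma(O_i,O_{i'}),\ \sigma\big(O_k:\dist(k,i)\ge r,\ \dist(k,i')\ge r\big)\Big)\le\alpha(r).
\]
\item[A3.] The $Z_{ij}$ are cadlag and $\|X_{ij}(t)\|\le c$. For all $i$, $x\ge0$ and $s\le t$,
\[
P[N_i(\tau)>x]\le\bar F(x),\qquad E[N_i(t)-N_i(s)]\le\Lambda(s,t).
\]
\item[A4.] Model \eqref{eq:model} holds with $\sup_t\|\beta_0(t)\|\le c$. The derivative $\dot f$ is locally Lipschitz and does not vanish.
\item[A5.] For all $t$, the eigenvalues of $n^{-1}\sum_iE[M_i^{-1}\sum_jQ_{ij}(t)X_{ij}(t)X_{ij}^T(t)]$ are at least $1/c$.
\item[A6.] For $(b,x)$ in any bounded set and $t\in[0,\tau]$, the weight $v$ is bounded above and away from zero, and is Lipschitz with respect to $\|b-b'\|+\|x-x'\|+\Lambda(s,t)$.
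\end{itemize}

Condition A1 holds for any sites in $\mathbb R^d$ with spacing at least 1. It also allows non-Euclidean distances, such as travel times, that obey the same packing bound. Condition A2 compares only two clusters at a time with the distant ones. It is the coefficient $\alpha_{2,\infty}$ of the random field literature \citep{Bo82,De98}. The last inequality in A3 limits heterogeneity between clusters. For an identically distributed sequence it holds with $\Lambda(t)=EN_1(t)$.

The setting of \citet{ZBZY22}, with bounded covariates, corresponds to sites $1,\dots,n$ on the line, $\alpha(r)=0$ for $r\ge1$, and $q=2$. Then $L(u)=u$ on $[0,1]$ and $J<\infty$. Their conditions C3 (bounded cluster size) and C7 (identically distributed members) have no counterpart here. Their treatment is more general in one respect: they allow random weights under an entropy condition, which we replace by A6. Condition A6 covers constant weights and the inverse-variance weights that they recommend, for both the logit and the complementary log-log link.

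The first theorem gives consistency and the rate of convergence.

\begin{thm}\label{th1}
Suppose that A1--A6 hold and $J<\infty$. Then, with probability tending to one, $\hat\beta_n(t)$ solves \eqref{eq:gee} for every $t$, and
\[
\sup_{t\in[0,\tau]}\|\hat\beta_n(t)-\beta_0(t)\|=O_p(n^{-1/2}).
\]
If the clusters are the first $n$ terms of one infinite sequence, the supremum also tends to zero outer almost surely.
\end{thm}

For the next theorem, let
\[
\Sigma_n(s,t)=\frac1n\sum_{i=1}^n\sum_{i'=1}^nE[\psi_i(s)\psi_{i'}^T(t)],
\]
and let $\sigma_{nl}^2(t)$ be the $l$th diagonal entry of $\Sigma_n(t,t)$. Given $[t_1,t_2]\subset[0,\tau]$ and $\gamma\in(0,1)$, let $\hat c_{\gamma}$ be the $1-\gamma$ quantile of $\sup_{t\in[t_1,t_2]}|\hat W_{nl}(t)|/\hat\sigma_{nl}(t)$ given the data.

\begin{thm}\label{th2}
Suppose that A1--A6 hold and $J<\infty$. In (c) and (d), suppose also that $\rho\to\infty$ and $\rho^d/n\to0$.
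\begin{itemize}
\item[(a)] Uniformly in $t\in[0,\tau]$,
\[
\sqrt n\,[\hat\beta_n(t)-\beta_0(t)]=\frac1{\sqrt n}\sum_{i=1}^n\psi_i(t)+o_p(1).
\]
\item[(b)] Every subsequence has a further subsequence along which $\Sigma_n$ converges pointwise. Along any sequence with $\Sigma_n\to\Sigma$, the process $\sqrt n(\hat\beta_n-\beta_0)$ converges weakly in $(\ell^\infty[0,\tau])^{p+1}$ to a tight centered Gaussian process $\G$ with covariance $\Sigma$.
\item[(c)] We have $\sup_t|\hat\sigma_{nl}(t)-\sigma_{nl}(t)|\to0$ in probability. Along any sequence with $\Sigma_n\to\Sigma$, the process $\hat W_n$ converges weakly to $\G$ conditionally on the data, in probability.
\item[(d)] If $\liminf_n\inf_{t\in[t_1,t_2]}\sigma_{nl}(t)>0$, then, whether or not $\Sigma_n$ converges,
\[
P\Big\{|\hat\beta_{nl}(t)-\beta_{0l}(t)|\le\hat c_\gamma\hat\sigma_{nl}(t)/\sqrt n\ \text{ for all }t\in[t_1,t_2]\Big\}\to1-\gamma .
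\]
\end{itemize}
For independent clusters, (c) and (d) also hold with independent standard normal multipliers, that is, with $\varphi_z(i)=I(z=i)$ and $z$ ranging over all sites.
\end{thm}

To compute the band in (d), one solves \eqref{eq:gee} once and approximates $\hat c_\gamma$ by repeated simulation of the variables $\zeta_z$. Since the distribution may change with $n$, the coverage converges uniformly over designs that satisfy the conditions with the same constants and bounding functions. Rejecting when the band fails to contain the zero function gives a test of $H_0:\beta_{0l}=0$ on $[t_1,t_2]$ with asymptotic size $\gamma$.

The last theorem shows that \eqref{eq:J} is necessary.

\begin{thm}\label{th3}
Let $d$, $\alpha$ and $\bar F$ be such that $J=\infty$. Take as sites the positive integers with distance $|i-i'|^{1/d}$. For integer $d$, one may instead take $\mathbb Z^d$ with the maximum norm, enumerated by increasing norm. Then there is a sequence of identically distributed clusters that satisfies A1--A6 for some $c$ and $\Lambda$, and for which
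\[
\liminf_{n\to\infty}P\Big\{\sqrt n\sup_{t\in[0,\tau]}|\hat\beta_n(t)-\beta_0(t)|>x\Big\}\ge\frac1{22}
\qquad\text{for every }x>0 .
\]
The clusters have size one, there is no censoring, and the model is logistic with an intercept only.
\end{thm}

\section{Examples}
\label{s:examples}

\paragraph{Regional effects.}
Suppose that, outside an event of probability $\alpha(r)$, each pair $(O_i,O_{i'})$ agrees with a pair that is independent of the clusters at distance at least $r$ from both sites. Then A2 holds. Indeed, let $A$ and $A'$ be the same event for the original and the modified pair, and let $B$ be an event for the distant clusters. Then
\begin{equation}\label{eq:coupling}
|\Cov(I_A,I_B)|=|\Cov(I_A-I_{A'},I_B)|\le E|I_A-I_{A'}|\le\alpha(r).
\end{equation}
This covers independent frailties shared by the hospitals of overlapping regions of bounded or random extent. If $\alpha(r)=O(r^{-d-\epsilon})$ for some $\epsilon>0$, then $L(u)=O(u^{\epsilon/(d+\epsilon)})$, and $J<\infty$ for every $\bar F$ that we allow.

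\paragraph{Progressive models.}
Suppose that the covariates are fixed at baseline, that observation ends at a right censoring time, and that the state can be visited only once, as with tumor response before progression. Then $N_i(\tau)$ is bounded, and $\bar F$ can be taken to vanish eventually. Since $L(1)=d\int_0^\infty r^{d-1}\alpha(r)dr$, condition \eqref{eq:J} holds exactly when this integral is finite.

\paragraph{Recurrent states.}
Let $\alpha(r)\asymp r^{-d}(\log r)^{-a}$. For $a\le1$ we have $L(1)=\infty$, and for $a>1$ we have $L(u)\asymp[\log(1/u)]^{1-a}$ as $u\downarrow0$. If $\bar F$ decays exponentially, \eqref{eq:J} is therefore equivalent to $a>1$. If $\bar F(x)\asymp x^{-q}$, the integrand in \eqref{eq:J} is of order $x^{1-a}$, and the condition is equivalent to $a>2$, whatever the value of $q$. Thus, for $1<a\le2$, no moment condition of a fixed order on the number of transitions ensures uniform root-$n$ consistency, although the normalized estimating function has bounded variance at every time point.

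\section{Discussion}
\label{s:discuss}

We have shown that the weighted estimator of \citet{ZBZY22} needs no modification when clusters are spatially dependent, heterogeneous and of unrestricted size. Only the bootstrap multipliers must change. The permissible dependence is described exactly by \eqref{eq:J}, which reflects the possibility that the rare clusters with many transitions are also those that are dependent over long distances.

The necessity in Theorem~\ref{th3} refers to the class of all designs with given $\alpha$ and $\bar F$. A particular design may behave well even when $J=\infty$. We have not treated tails of $N_i(\tau)$ heavier than those allowed here, or sites that become dense in a bounded region. Our results are asymptotic, and we have not carried out a numerical study. The choice of $\rho$ for a moderate number of centers remains to be investigated.

\appendix
\section{Asymptotic Theory Proofs}

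The letter $C$ denotes a constant that may depend on the fixed quantities in A1--A6, but not on $n$ or on the cluster sizes. Except in the proof of Theorem~\ref{th3}, we assume $J<\infty$. This implies $L(1)<\infty$, because $\bar F=1$ on $[0,4]$. Note that A1--A3 are inherited by any subset of the clusters.

The main step is Proposition~\ref{prop}, which is proved by chaining with brackets as in \citet{Os87}. The function $L$ and the integral $J$ are spatial analogues of quantities in \citet{DMR94,DMR95}, and the summation of covariances over disjoint intervals follows \citet[Chapter 7]{Rio00}. We arrange the chaining so that only lower tails of sums of nonnegative variables are needed. Such one-sided bounds are familiar for independent data \citep{WS95,Ma03}. Lemma~\ref{lem:lower} provides one under A2.

\subsection{Auxiliary Results}

If $y<\alpha(r)$, then $r\le\alpha^{-1}(y)$. Hence, by A1, for $y<1$ at most $c[\alpha^{-1}(y)]^d$ indices $i'$ satisfy $\alpha[\dist(i,i')]>y$. Integrating these two facts over $y$ gives
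\begin{equation}\label{eq:L}
r^d\alpha(r)\le L[\alpha(r)],\qquad \sum_{i'}\min\{\alpha[\dist(i,i')],u\}\le cL(u).
\end{equation}
In particular, $r^d\alpha(r)$ is bounded and tends to zero.

For $\rho\ge1$ and $z\in\mathcal N_\rho$, let $B_z=\{i:\dist(i,z)<2\rho\}$. By A1, $|B_z|\le c_1\rho^d$ with $c_1=2^dc$. Also by A1, a greedy coloring of $\mathcal N_\rho$ with at most $5^dc$ colors gives different colors to points within distance $5\rho$. Sets $B_z$ of the same color are then more than $\rho$ apart, so each site lies in at most $C$ of the sets $B_z$. By maximality, each site is at distance less than $\rho$ from $\mathcal N_\rho$. Assigning it to a nearest point of $\mathcal N_\rho$ partitions the sites into \emph{$\rho$-cells}. The cell of $z$ is contained in $B_z$ and takes its color.

We use the covariance inequality of \citet{DP82}, which also follows from Grothendieck's inequality and the scalar case. If $\eta$ and $\eta'$ are bounded random vectors in a Euclidean space, measurable with respect to $\mathcal A$ and $\mathcal B$, then
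\begin{equation}\label{eq:DP}
|E\langle\eta,\eta'\rangle-\langle E\eta,E\eta'\rangle|\le C_0\,a(\mathcal A,\mathcal B)\,\|\eta\|_\infty\|\eta'\|_\infty .
\end{equation}
Here $\|\eta\|_\infty$ is the essential supremum of the Euclidean norm, and $C_0$ is an absolute constant that does not depend on the dimension.

An \emph{array} is a family $\eta=(\eta_i)$ of bounded real variables such that $\eta_i$ is a function of $O_i$. The functions may depend on $i$ and $n$. Write
\[
\G_n\eta=\frac1{\sqrt n}\sum_{i=1}^n(\eta_i-E\eta_i),\qquad
\|\eta\|_*^2=\max\frac1n\sum_k\Var\Big(\sum_{i\in D_k}\eta_i\Big),
\]
where the maximum is over all families of disjoint sets $D_k$ of clusters. Then $\|\cdot\|_*$ is a seminorm, and
\[
\Var(\G_n\eta)\le\|\eta\|_*^2\le \frac1n\sum_{i,i'}|\Cov(\eta_i,\eta_{i'})| .
\]

\begin{lem}\label{lem:cov}
(a) If $|\eta_i|\le1$ and $E|\eta_i|\le u$ for all $i$, then $\|\eta\|_*^2\le CL(u)$.

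(b) Let $K,\lambda\ge1$. Let $\chi$ be a process on an ordered set of at most $e^\lambda$ points, with $|\chi|\le1$ and total variation at most $K$. Then, for every $\sigma$-field $\F$,
\[
E\max_t\big|E[\chi(t)\mid\F]-E\chi(t)\big|\le C\lambda\sqrt K\,a(\sigma(\chi),\F).
\]
\end{lem}

\begin{proof}
(a) By \eqref{eq:DP}, $|\Cov(\eta_i,\eta_{i'})|\le\min\{C_0\alpha[\dist(i,i')],2u\}$. Now apply \eqref{eq:L}.

(b) Label the points $0,\dots,k-1$. Put $m=\lceil\log_2k\rceil$ and $t^{(h)}=2^h\lfloor t/2^h\rfloor$. Then
\[
\chi(t)=\chi(0)+\sum_{h=0}^{m-1}\big[\chi(t^{(h)})-\chi(t^{(h+1)})\big].
\]
For fixed $h$, the distinct nontrivial differences are increments over nonoverlapping intervals, so their squares sum to at most $2K$. Collect $\chi(0)$ and all these increments in a vector $\eta$. Then $\chi(t)=\langle\eta,e_t\rangle$ for nonrandom vectors $e_t$, with $\|\eta\|^2\le1+2Km$ and $\|e_t\|^2\le1+m$. Apply \eqref{eq:DP} with $\eta'=\pm e_{t^*}$, where the sign and $t^*$ are $\F$-measurable and attain the maximum.
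\end{proof}

The next lemma is a variant of the central limit theorem of \citet{Bo82}. We include a proof because our sites need not lie in a lattice.

\begin{lem}\label{lem:clt}
Consider arrays with $|\eta_i|\le1$, on designs satisfying A1 and A2.

(a) If $n\to\infty$ and $\Var(\G_n\eta)\to\sigma^2$, then $\G_n\eta$ converges in law to $N(0,\sigma^2)$.

(b) The variables $(\G_n\eta)^2$, over all $n$, all designs and all arrays, are uniformly integrable.

(c) If $k$ is fixed and $\Var(\G_n\eta^{(h)})\le\sigma^2$ for $h\le k$, then
\[
\limsup_nE\max_{h\le k}|\G_n\eta^{(h)}|\le\sigma\sqrt{2\log(2k)}.
\]
\end{lem}

\begin{proof}
(a) Since $r^d\alpha(r)\to0$, we can choose $g\to\infty$ and $r$, both depending on $n$, with
\[
\sqrt n\,\alpha(g)\to0,\qquad g/r\to0,\qquad r^d/\sqrt n\to0 .
\]
For $z\in\mathcal N_r$, choose $r_z\in[r,2r-g]$ so that the shell $\{i:r_z\le\dist(i,z)<r_z+g\}$ has at most $|B_z|/\lfloor r/g\rfloor$ sites. The shells contain $o(n)$ sites in all, so by \eqref{eq:L} their contribution to $\G_n\eta$ has variance $o(1)$. Delete them. Order $\mathcal N_r$, and assign each remaining site $i$ to the first $z$ with $\dist(i,z)<r_z$. The resulting blocks are at least $g$ apart and have at most $c_1r^d$ sites each.

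Let $T_k$ be the contribution of block $k$ to $\G_n\eta$, and let $\F_k$ be generated by the clusters in earlier blocks. Then $|T_k|\le2c_1r^d/\sqrt n\to0$. Lemma~\ref{lem:cov}(b), applied to single variables and to products of two variables, gives
\[
\sum_kE|E(T_k\mid\F_k)|\le C\sqrt n\,\alpha(g),\qquad
\sum_kE|E(T_k^2\mid\F_k)-ET_k^2|\le Cr^d\alpha(g).
\]
Both bounds tend to zero. By \eqref{eq:L}, the covariances between different blocks sum to at most $CL[\alpha(g)]\to0$ in absolute value, so $\sum_kET_k^2\to\sigma^2$. The martingale differences $T_k-E(T_k\mid\F_k)$ are thus uniformly small, and the sum of their conditional variances tends to $\sigma^2$ in probability. The martingale central limit theorem \citep[Corollary 3.1]{HH80} gives (a).

(b) Otherwise there are arrays with $E\{(\G_n\eta)^2I[(\G_n\eta)^2>x_n]\}\ge\epsilon$ and $x_n\to\infty$. Their sizes tend to infinity, since $(\G_n\eta)^2\le4n$, and their variances converge along a subsequence. By (a), the squares converge in law along this subsequence, and their means converge to the mean of the limit. They are therefore uniformly integrable, a contradiction.

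(c) Pass to a subsequence along which the covariance matrix converges. By (a), the Cram\'er--Wold device and boundedness in $L^2$, the expected maximum converges to that of a Gaussian vector, for which the bound is standard.
\end{proof}

\begin{lem}\label{lem:lower}
Let $K,\lambda\ge1$ and $0<\mu\le1$. Let $\Delta(t)$ be arrays indexed by an ordered set of at most $e^\lambda$ points. Suppose that $0\le\Delta_i(t)\le1$, $E\Delta_i(t)\le\mu$ and $\|\Delta(t)\|_*\le\sigma$, and that every $\Delta_i$ has total variation at most $K$. Then
\[
E\max_t[-\G_n\Delta(t)]\le C\big[\sigma\sqrt\lambda+\lambda(K\mu)^{1/4}\big].
\]
\end{lem}

\begin{proof}
It suffices to show, for every $\theta>0$, that the left side is at most
\begin{equation}\label{eq:theta}
C\big[\lambda/\theta+\theta\sigma^2+\theta\lambda\sqrt{K\mu}\big].
\end{equation}
Put $m_1=\sqrt n/(\theta\sqrt\mu)$ and $m_2=\sqrt n/(\theta\mu)\ge m_1$. If $m_1<c_1$, then $-\G_n\Delta(t)\le\sqrt n\mu\le c_1\theta\sqrt\mu$, and \eqref{eq:theta} holds. Otherwise let $\rho_h=(m_h/c_1)^{1/d}\ge1$ for $h=1,2$. A $\rho_h$-cell has at most $m_h$ sites, and $\alpha(\rho_h)\le C/m_h$ by \eqref{eq:L}.

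Fix one color at each of the two scales. Let $S(t)$ be the sum of $y_i(t)=n^{-1/2}[E\Delta_i(t)-\Delta_i(t)]$ over the sites that have both colors. There are at most $C$ pairs of colors, so it suffices to bound $E\max_tS(t)$.

Number the $\rho_2$-cells of the chosen color by $g$. Within cell $g$, number by $k$ its intersections with the $\rho_1$-cells of the chosen color. Let $T_{gk}(t)$ be the sum of $y_i(t)$ over block $(g,k)$, and let $T_g=\sum_kT_{gk}$. Let $\F_{gk}$ be generated by the clusters in the blocks that precede $(g,k)$ lexicographically, and let $\F_g$ be generated by those in the blocks $(g',k')$ with $g'<g$. The former clusters are at distance at least $\rho_1$ from block $(g,k)$, and the latter at distance at least $\rho_2$.

Nonnegativity of $\Delta_i$ gives $\theta T_g(t)\le\theta m_2\mu/\sqrt n=1$. For real $x,x'$ with $x+x'\le1$,
\[
e^{x+x'}\le1+x+x'+\min\{(x+x')^2,|x+x'|\}\le1+x+4x^2+3|x'|.
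\]
The second inequality follows by treating $|x|\ge|x'|$ and $|x|<|x'|$ separately. Put $b_{gk}=E(T_{gk}\mid\F_{gk})$, and take $x=\theta\sum_k(T_{gk}-b_{gk})$ and $x'=\theta\sum_kb_{gk}$. Given $\F_g$, the terms of $x$ are centered and orthogonal. Therefore
\begin{align*}
E\big[e^{\theta T_g(t)}\mid\F_g\big]
&\le1+4\theta^2\sum_kE[T_{gk}(t)^2\mid\F_g]+3\theta\sum_kE\big[|b_{gk}(t)|\mid\F_g\big]\\
&\le\exp\Big\{4\theta^2\sum_kET_{gk}(t)^2+\theta\Gamma_g\Big\},
\end{align*}
where
\[
\Gamma_g=\sum_k\Big\{3E\big[\max_t|b_{gk}(t)|\mid\F_g\big]
+4\theta\max_t\big|E[T_{gk}(t)^2\mid\F_g]-ET_{gk}(t)^2\big|\Big\}.
\]
The variable $\Gamma_g$ is $\F_g$-measurable and does not depend on $t$. Successive conditioning gives $E\exp\{\theta[S(t)-\sum_g\Gamma_g]\}\le\exp(4\theta^2\sigma^2)$. Summing over $t$ and using Jensen's inequality, we obtain
\[
E\max_tS(t)\le\lambda/\theta+4\theta\sigma^2+\sum_gE\Gamma_g .
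\]
The processes $\sqrt n\,y_i$ and $n\,y_iy_{i'}$ are bounded by 1 and have total variation at most $4K$. At most $nm_1$ pairs $(i,i')$ lie in a common block. Hence A2 and Lemma~\ref{lem:cov}(b) give
\[
\sum_gE\Gamma_g\le C\lambda\sqrt K\big[\sqrt n\,\alpha(\rho_1)+\theta m_1\alpha(\rho_2)\big]
\le C\lambda\sqrt K\Big[\frac{\sqrt n}{m_1}+\frac{\theta m_1}{m_2}\Big].
\]
Both terms in the last bracket equal $\theta\sqrt\mu$, which proves \eqref{eq:theta}.
\end{proof}

Call a family of arrays $\Psi(t)$, $t\in[0,\tau]$, \emph{admissible} if
\[
|\Psi_i(t)|\le1,\qquad |\Psi_i(t)-\Psi_i(s)|\le|N_i(t)-N_i(s)|+\Lambda(s,t).
\]
Admissible processes are right-continuous. They remain admissible when each $\Psi_i$ is multiplied by a nonrandom number in $[-1,1]$.

\begin{prop}\label{prop}
The following statements hold, with suprema over admissible $\Psi$.
\begin{itemize}
\item[(i)] $\sup_\Psi E\sup_t|\G_n\Psi(t)|\le C$ for all $n$.
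\item[(ii)] $\lim_{\delta\downarrow0}\limsup_n\sup_\Psi E\sup_{\Lambda(s,t)<\delta}|\G_n\Psi(t)-\G_n\Psi(s)|=0$.
\item[(iii)] If $\epsilon_n\to0$, then $\sup_{\Psi:\,|\Psi_i(t)|\le\epsilon_n}E\sup_t|\G_n\Psi(t)|\to0$.
\end{itemize}
They also hold for $\G_n^\xi\Psi=n^{-1/2}\sum_i\xi_i(\Psi_i-E\Psi_i)$, where $(\xi_i)$ is any vector with standard normal marginals that is independent of the data.
\end{prop}

\begin{proof}
Replacing $\Psi$ by $(1+\Psi)/2$, we may assume $0\le\Psi_i\le1$. By right-continuity and monotone convergence, we may restrict $s$ and $t$ to a finite set $\mathcal T$, provided the bounds are uniform in $\mathcal T$. Fix $\kappa\in(1,q)$. For $m\ge0$, put
\[
K_m=\exp(\kappa^m),\qquad \chi_{im}=I[N_i(\tau)\le K_m],\qquad \sigma_m^2=K_m^{-q}+L[\bar F(K_m)].
\]

\emph{Step 1: partitions.} For an interval $D$ of $\mathcal T$, let $\Psi_i^-(D)$ and $\Psi_i^+(D)$ be the minimum and the maximum of $\Psi_i$ on $D$. Define
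\[
\omega_m(D)=\Lambda(\min D,\max D)+\max\big\|\big(\chi_{im}[\Psi_i^{\pm}(D')-\Psi_i^{\pm}(D'')]\big)_i\big\|_*^2,
\]
where the maximum is over all subintervals $D',D''$ of $D$ and all four choices of signs. The function $\omega_m$ is monotone under inclusion and vanishes on single points.

Let $D_1,\dots,D_k$ be disjoint intervals, and let $\eta^{(1)},\dots,\eta^{(k)}$ be the arrays that attain the maxima. Each $|\eta_i^{(h)}|$ is at most $\chi_{im}$ times the oscillation of $\Psi_i$ on $D_h$, and this oscillation is at most 1. Hence $\sum_h(\eta_i^{(h)})^2\le CK_m$. For fixed $i,i'$, apply \eqref{eq:DP} to the vectors $(\pm\eta_i^{(h)})_h$ and $(\eta_{i'}^{(h)})_h$, choosing the signs to be those of the covariances. This gives
\[
\sum_h|\Cov(\eta_i^{(h)},\eta_{i'}^{(h)})|\le CK_m\,\alpha[\dist(i,i')].
\]
By \eqref{eq:L}, it follows that $\sum_h\omega_m(D_h)\le CK_m$.

Now split $\mathcal T$, from left to right, into maximal intervals with $\omega_m\le K_m^{-q}$. Each interval but the last has $\omega_m>K_m^{-q}$ once the next point is added, and the odd-numbered enlarged intervals are disjoint. So there are at most $CK_m^{1+q}$ intervals. Let $\mathcal P_m$ be the common refinement of these partitions for the levels $0,\dots,m$. The partitions $\mathcal P_m$ are nested, and
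\[
|\mathcal P_m|\le C(m+1)K_m^{1+q}\le\exp(C\kappa^m),\qquad \omega_m(D)\le K_m^{-q}\quad\text{for }D\in\mathcal P_m .
\]

\emph{Step 2: brackets.} Let $D_m(t)$ be the interval of $\mathcal P_m$ that contains $t$, and put
\[
\Psi_{im}^-(t)=\chi_{im}\Psi_i^-[D_m(t)],\qquad
\Psi_{im}^+(t)=\chi_{im}\Psi_i^+[D_m(t)]+1-\chi_{im}.
\]
These variables enclose $\Psi_i(t)$. The lower one increases with $m$, the upper one decreases, and by A3
\begin{equation}\label{eq:mean}
E[\Psi_{im}^+(t)-\Psi_{im}^-(t)]\le\bar F(K_m)+2K_m^{-q}\le CK_m^{-q}.
\end{equation}
Let $\eta$ be the difference of any two of the arrays $\Psi(t)$ and $\Psi_{m'}^\pm(t)$, $m'\ge m$. Then $(\chi_{im}\eta_i)_i$ is one of the arrays in the definition of $\omega_m[D_m(t)]$, and $|(1-\chi_{im})\eta_i|\le1-\chi_{im}$. Lemma~\ref{lem:cov}(a) and the triangle inequality give
\begin{equation}\label{eq:var}
\|\eta\|_*\le C\sigma_m .
\end{equation}

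\emph{Step 3: chaining.} The links $\Psi_{m+1}^--\Psi_m^-$ and $\Psi_m^+-\Psi_{m+1}^+$ take values in $[0,1]$ and are constant on the intervals of $\mathcal P_{m+1}$. Their total variation is at most $CK_{m+1}=CK_m^\kappa$, because successive minima or maxima are values of $\Psi_i$ at increasing times. By \eqref{eq:mean}, \eqref{eq:var} and Lemma~\ref{lem:lower}, either link $\Delta$ satisfies
\[
E\max_t[-\G_n\Delta(t)]\le C\varepsilon_m,\qquad
\varepsilon_m=\kappa^{m/2}\sigma_m+\kappa^mK_m^{-(q-\kappa)/4}.
\]
The integrand of $J$ is nonincreasing, so
\[
\sum_{m\ge1}\big(\kappa^{m/2}-\kappa^{(m-1)/2}\big)\{L[\bar F(K_m)]\}^{1/2}\le J,
\]
and hence $\sum_m\varepsilon_m<\infty$. Define
\[
R_m^+=\max_t\G_n[\Psi(t)-\Psi_m^+(t)],\qquad R_m^-=\max_t\G_n[\Psi_m^-(t)-\Psi(t)].
\]
By \eqref{eq:mean}, the brackets converge to $\Psi$ in $L^1$. Each of the two differences above is thus minus the sum of the corresponding links from level $m$ on. Therefore $ER_m^\pm\le C\sum_{m'\ge m}\varepsilon_{m'}$. Moreover, for all $s,t\in\mathcal T$,
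\begin{equation}\label{eq:chain}
\G_n\Psi(t)-\G_n\Psi(s)\le R_m^++R_m^-+\G_n[\Psi_m^+(t)-\Psi_m^-(s)].
\end{equation}
Over a symmetric set of pairs $(s,t)$, the maximum of the left side equals the maximum of its absolute value. The last term ranges over at most $|\mathcal P_m|^2$ random variables.

\emph{Step 4: conclusion.} For $m=0$, there are at most $C$ such variables, and each has bounded variance. Since $\G_n\Psi(s)$ also has bounded variance for fixed $s$, (i) follows. If $\Lambda(s,t)<\delta$, then \eqref{eq:var} and Lemma~\ref{lem:cov}(a) bound the variance of the last term in \eqref{eq:chain} by $C[\sigma_m^2+L(2\delta)]$. Apply Lemma~\ref{lem:clt}(c) along an arbitrary sequence of choices of $\Psi$ and $\mathcal T$. The upper limit over $n$ in (ii) is then at most
\[
C\sum_{m'\ge m}\varepsilon_{m'}+C\kappa^{m/2}\big[\sigma_m^2+L(2\delta)\big]^{1/2}.
\]
Letting $\delta\to0$ and then $m\to\infty$ proves (ii). Statement (iii) follows from (ii), total boundedness of $[0,\tau]$, and the bound $\Var[\G_n\Psi(t)]\le C\epsilon_n^2$.

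For the multipliers we use a layer decomposition, as in the multiplier inequality of \citet[Section 2.9]{VW96}. Put $\Psi_i^x=\operatorname{sign}(\xi_i)I(|\xi_i|>x)\Psi_i$. Given $(\xi_i)$, the family $\Psi^x$ is admissible and $\G_n^\xi\Psi=\int_0^\infty\G_n\Psi^x\,dx$. Statement (i), applied to the clusters with $|\xi_i|>x$, and Jensen's inequality give
\[
E\sup_t|\G_n\Psi^x(t)|\le C\,[P(|\xi_1|>x)]^{1/2}.
\]
The right side is integrable, which proves (i) for $\G_n^\xi$. Statements (ii) and (iii) follow by dominated convergence.
\end{proof}

\subsection{Proof of Theorem 1}

Let $u$ range over $\|u\|\le2c+1$. For $b,b'$ in a bounded set, A3, A4 and A6 show that $A_i$ and $H_i$ are bounded and that
\begin{equation}\label{eq:lip}
\|A_i(b,t)-A_i(b',s)\|\le C\big[\|b-b'\|+|N_i(t)-N_i(s)|+\Lambda(s,t)\big],
\end{equation}
with the same bound for $H_i$. Here we use that $\|Z_{ij}(t)-Z_{ij}(s)\|\ge1$ when $Q_{ij}(t)\ne Q_{ij}(s)$. The constants do not involve $M_i$, because $A_i$, $H_i$ and $N_i$ are averages.

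By \eqref{eq:model}, we may replace $Y_{ij}$ by $f(\beta_0^TX_{ij})$ in $EA_i$. The mean value theorem and A4--A6 then give, for some $c_2>0$,
\begin{align}
u^TE\,U_n[\beta_0(t)+u,t]&\le-c_2n\|u\|^2,\label{eq:mono}\\
EA_i[\beta_0(t)+u,t]&=-EH_i[\beta_0(t),t]\,u+O(\|u\|^2),\label{eq:taylor}
\end{align}
uniformly in $i$ and $t$. The same conditions give $\|\bar H_n(t)^{-1}\|\le C$. Take $u=\beta_0(s)-\beta_0(t)$ in \eqref{eq:mono}. Since $EU_n[\beta_0(s),s]=0$, we obtain from \eqref{eq:lip} that
\[
c_2\|\beta_0(s)-\beta_0(t)\|\le n^{-1}\big\|EU_n[\beta_0(s),t]-EU_n[\beta_0(s),s]\big\|\le C\Lambda(s,t).
\]
Thus $\beta_0$, $EH_i[\beta_0(\cdot),\cdot]$ and $\bar H_n^{-1}$ are Lipschitz with respect to $\Lambda(s,t)$. Consequently, after division by one constant, the components of $A_i[\beta_0(t)+u,t]$, $H_i[\beta_0(t),t]$ and $\psi_i(t)$ are admissible for every $u$.

Write $G_n(u,t)=\G_nA[\beta_0(t)+u,t]$. We claim that
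\begin{equation}\label{eq:equi}
V_n=\sup_{u,t}\frac{\|G_n(u,t)-G_n(0,t)\|}{1+\sqrt n\|u\|}\to0\quad\text{in }L^1 .
\end{equation}
Fix $\epsilon\in(0,1)$. Divide the range of $u$ into the set $\sqrt n\|u\|\le1$, indexed by $k=0$, and the shells $2^{k-1}<\sqrt n\|u\|\le2^k$, $k\ge1$. Set $k$ has a net $\mathcal U_k$ of mesh $\epsilon2^k/\sqrt n$ whose size is bounded in terms of $\epsilon$ and $p$ only. By \eqref{eq:lip}, $G_n$ is Lipschitz in $u$ with constant $C\sqrt n$. Hence
\[
EV_n\le C\epsilon+\sum_{k\ge0}2^{1-k}\sum_{u\in\mathcal U_k}E\sup_t\|G_n(u,t)-G_n(0,t)\| .
\]
Each expectation on the right is bounded by Proposition~\ref{prop}(i), and tends to zero for fixed $k$ by Proposition~\ref{prop}(iii). Dominated convergence proves \eqref{eq:equi}.

Put $\Xi_n=1+2\sup_t\|G_n(0,t)\|/c_2$, which is $O_p(1)$. When $V_n\le c_2/2$, inequality \eqref{eq:mono} gives
\[
n^{-1/2}u^TU_n[\beta_0(t)+u,t]\le\tfrac12c_2\|u\|\big(\Xi_n-\sqrt n\|u\|\big)
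\]
for all $u$ and $t$. If also $\Xi_n<\sqrt n$, the left side is negative on the sphere $\|u\|=1$. Brouwer's theorem then gives a root with $\|u\|\le1$ for every $t$. So the minimizer $\hat\beta_n(t)$ is a root, and the last display shows that $\sqrt n\|\hat\beta_n(t)-\beta_0(t)\|\le\Xi_n$. This proves the first assertion.

For a single infinite sequence and fixed $u$, the means of $n^{-1/2}\sup_t\|G_n(u,t)\|$ are $O(n^{-1/2})$, and so are summable along $n=k^3$. These variables therefore tend to zero almost surely along the cubes. They do so along all $n$, because the summands are bounded and $(k+1)^3/k^3\to1$. By \eqref{eq:lip}, the convergence is uniform in $u$. Hence, almost surely and uniformly in $u$ and $t$,
\[
n^{-1}u^TU_n[\beta_0(t)+u,t]\le\|u\|\,[o(1)-c_2\|u\|].
\]
The same argument with Brouwer's theorem gives the second assertion. \qed

\subsection{Proof of Theorem 2}

\emph{Parts (a) and (b).} Insert $u=\hat\beta_n(t)-\beta_0(t)$ in \eqref{eq:taylor} and \eqref{eq:equi}. By Theorem~\ref{th1}, uniformly in $t$,
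\[
0=G_n(0,t)-\bar H_n(t)\sqrt n\,[\hat\beta_n(t)-\beta_0(t)]+o_p(1),
\]
which is (a). By Lemma~\ref{lem:cov}(a) and the Cauchy--Schwarz inequality, the functions $\Sigma_n$ are bounded and uniformly equicontinuous with respect to $\Lambda(s,t)$. The Arzel\`a--Ascoli theorem gives the statement about subsequences. If $\Sigma_n\to\Sigma$, Lemma~\ref{lem:clt}(a) gives convergence of the finite-dimensional distributions of $\G_n\psi$, and Proposition~\ref{prop}(ii) gives asymptotic equicontinuity. Thus $\G_n\psi$ converges weakly to a tight Gaussian process whose paths are uniformly continuous with respect to $\Lambda(s,t)$ \citep[Section 1.5]{VW96}. This proves (b).

\emph{Part (c).} Let $E_\xi$ denote expectation given the data, and put $k_{ii'}=E\xi_i\xi_{i'}\in[0,1]$. The vector $(w_z(i))_z$ in \eqref{eq:mult} has norm at least 1 and at most $C$ nonzero entries, and each entry is Lipschitz in the site with constant $1/\rho$. Therefore
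\begin{equation}\label{eq:kernel}
1-k_{ii'}=\frac12\sum_z[\varphi_z(i)-\varphi_z(i')]^2\le \frac{C\dist(i,i')^2}{\rho^2},\qquad
\sum_{i'}k_{ii'}\le C\rho^d .
\end{equation}
The second bound holds because $k_{ii'}=0$ when $\dist(i,i')\ge4\rho$.

Let $W_n=\G_n^\xi\psi$. We first show that
\begin{equation}\label{eq:plug}
E_\xi\sup_t\|\hat W_n(t)-W_n(t)\|\to0\quad\text{in probability.}
\end{equation}
Proposition~\ref{prop}(i), \eqref{eq:lip} and Theorem~\ref{th1} give $\sup_t\|\hat H_n(t)-\bar H_n(t)\|=O_p(n^{-1/2})$. Also, $E\sup_t\|\G_n^\xi A[\beta_0(t),t]\|\le C$. It thus suffices to show that, for every finite $B$,
\[
E\sup_{t,\ \|h\|\le B}\Big\|\frac1{\sqrt n}\sum_i\xi_i\big\{A_i[\beta_0(t)+h/\sqrt n,t]-A_i[\beta_0(t),t]\big\}\Big\|\to0 .
\]
The expression inside the norm is Lipschitz in $h$ with constant $Cn^{-1}\sum_i|\xi_i|$, whose mean is bounded. We may therefore fix $h$. Split the term in braces into its centered part and its mean. The centered part contributes $o(1)$ by Proposition~\ref{prop}(iii) for $\G_n^\xi$. By \eqref{eq:taylor}, the mean contributes
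\[
-\frac1n\sum_i\xi_i\,EH_i[\beta_0(t),t]\,h+O\Big(n^{-3/2}\sum_i|\xi_i|\Big).
\]
By \eqref{eq:kernel}, the first term has second moment $O(\rho^d/n)=o(1)$ at each $t$. It is also Lipschitz with respect to $\Lambda(s,t)$, with constant $C\|h\|n^{-1}\sum_i|\xi_i|$. So its supremum tends to zero in mean, and \eqref{eq:plug} follows.

Next, we show that the conditional covariance of $W_n(s)$ and $W_n(t)$ differs from $\Sigma_n(s,t)$ by $o_p(1)$. By polarization, it suffices to prove that, for centered arrays with $|\eta_i|\le1$,
\begin{equation}\label{eq:hac}
\frac1n\sum_{z\in\mathcal N_\rho}T_z^2-\Var(\G_n\eta)\to0\quad\text{in }L^1,
\qquad T_z=\sum_{i\in B_z}\varphi_z(i)\eta_i .
\end{equation}
The mean of the left side is $n^{-1}\sum_{i,i'}(k_{ii'}-1)\Cov(\eta_i,\eta_{i'})$. Split this sum at distance $\sqrt\rho$. By \eqref{eq:L} and \eqref{eq:kernel}, its absolute value is at most $C/\rho+CL[\alpha(\sqrt\rho)]$, which tends to zero.

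For the fluctuation, it suffices to consider the points $z$ of one color. Their sets $B_z$ are more than $\rho$ apart, and the sizes $n_z=|B_z|$ satisfy $\sum_zn_z\le n$ and $n_z\le c_1\rho^d$. Order these sets, and let $\F_z$ be generated by the clusters in the sets before $B_z$. By Lemma~\ref{lem:cov}(b) and \eqref{eq:L},
\[
\frac1n\sum_zE\big|E(T_z^2\mid\F_z)-ET_z^2\big|\le C\rho^d\alpha(\rho)\to0 .
\]
For $x>0$, write $T_z^2=\min(T_z^2,xn_z)+(T_z^2-xn_z)_+$. Orthogonality of the martingale differences formed from the first part gives
\[
E\Big|\frac1n\sum_z\big[T_z^2-E(T_z^2\mid\F_z)\big]\Big|
\le Cx\Big(\frac{\rho^d}n\Big)^{1/2}+2\max_zE\Big(\frac{T_z^2}{n_z}-x\Big)_+ .
\]
By Lemma~\ref{lem:clt}(b), applied to the subsets $B_z$, the last term tends to zero as $x\to\infty$, uniformly in $n$. This proves \eqref{eq:hac}. For independent clusters and independent multipliers, \eqref{eq:hac} follows from Chebyshev's inequality, and the proof of \eqref{eq:plug} applies with $\rho^d$ replaced by 1.

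Suppose now that $\Sigma_n\to\Sigma$. Let $\Pi_\delta$ map $[0,\tau]$ to a finite subset, with $\Lambda(t,\Pi_\delta t)<\delta$. Let $\phi$ be a functional that is bounded by 1 and is 1-Lipschitz for the supremum norm $\|\cdot\|_\tau$. Then
\begin{align*}
|E_\xi\phi(\hat W_n)-E\phi(\G)|\le{}&E_\xi\|\hat W_n-W_n\|_\tau+E_\xi\|W_n-W_n\circ\Pi_\delta\|_\tau\\
&+|E_\xi\phi(W_n\circ\Pi_\delta)-E\phi(\G\circ\Pi_\delta)|+E\min\{2,\|\G-\G\circ\Pi_\delta\|_\tau\}.
\end{align*}
The first term is $o_p(1)$ by \eqref{eq:plug}. The third is $o_p(1)$ uniformly in $\phi$, because $W_n\circ\Pi_\delta$ is conditionally a centered Gaussian vector whose covariance converges. The second and fourth terms vanish as $n\to\infty$ and then $\delta\to0$, by Proposition~\ref{prop}(ii) and the continuity of $\G$. This is the conditional weak convergence.

Conditional normality also gives $\hat\sigma_{nl}(t)=\sqrt{\pi/2}\,E_\xi|\hat W_{nl}(t)|$. By \eqref{eq:plug}, we may replace $\hat W_n$ by $W_n$ here, with a uniform error $o_p(1)$. The resulting function differs from $\sigma_{nl}(t)$ by $o_p(1)$ at each $t$ by \eqref{eq:hac}, and it is asymptotically equicontinuous by Proposition~\ref{prop}(ii). Since the $\sigma_{nl}$ are equicontinuous, the convergence is uniform.

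\emph{Part (d).} By (b), it suffices to consider a subsequence along which $\Sigma_n\to\Sigma$. By equicontinuity, $\sigma_{nl}$ then converges uniformly to a function $\sigma_l$ that is bounded away from zero on $[t_1,t_2]$. By (b) and (c), the studentized supremum and its bootstrap version have the same limit, $\sup_{t\in[t_1,t_2]}|\G_l(t)|/\sigma_l(t)$. The supremum of the absolute value of a bounded, separable, centered Gaussian process with unit variances has a continuous distribution function \citep[Corollary 2.1]{CCK14}. Hence, for each small $\epsilon>0$, with probability tending to one, $\hat c_\gamma$ lies between the $1-\gamma-\epsilon$ and $1-\gamma+\epsilon$ quantiles of the limit. Letting $\epsilon\to0$ proves (d). \qed

\subsection{Proof of Theorem 3}

The construction makes the rarest paths both the most oscillatory and the most widely shared. Matching the tail with the range of dependence in this way is in the spirit of the counterexamples of \citet{DMR94}. The Gaussian limit below is a hierarchical model of the kind introduced by \citet{Der85}.

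\emph{Construction.} Rescale time so that $\tau=1$. For $m\ge1$, call the dyadic intervals of length $2^{-2^m}$ the intervals of \emph{level} $m$. They are closed on the left, and the last one contains 1. For $k\ge1$, put
\[
p_k=2^{-k-2},\qquad r_k=\alpha^{-1}(2^{-k})\in[1,\infty),\qquad
m(k)=\max\{m\ge1:\bar F(2^{2^m})\ge2^{-k}\}.
\]
The maximum exists because $\bar F(4)=1$ and $\bar F$ tends to zero. Partition the sites into \emph{blocks of type $k$}, of diameter less than $r_k$ and with a common number $b_k\ge r_k^d$ of sites. On the positive integers, use runs of length $\lceil r_k^d\rceil$. On $\mathbb Z^d$, use cubes with $\lceil r_k\rceil$ sites per side. For fixed $k$, all but $o(n)$ of the first $n$ sites lie in blocks that are completely sampled.

Each block of type $k$ is \emph{active} with probability $p_k$. It also carries a path whose values on the intervals of level $m(k)$ are independent symmetric signs. Each site carries a further symmetric sign. All these variables are independent. Almost surely, each site lies in finitely many active blocks. Let $2Y_{i1}-1$ be the path of the active block of largest type that contains $i$. If there is no such block, let it be the constant sign of site $i$.

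Take $M_i=1$, $Q_{i1}=X_{i1}=1$, the logit link and the inverse-variance weight. The clusters are identically distributed, and A1 and A4--A6 hold with $\beta_0=0$. A path of type $k$ has fewer than $2^{2^{m(k)}}$ jumps, so
\[
P[N_i(\tau)>x]\le\sum_{k:\,2^{2^{m(k)}}>x}p_k\le\sum_{k:\,2^{-k}\le\bar F(x)}p_k\le\bar F(x).
\]
Thus A3 holds with $\Lambda(t)=EN_1(t)$, which is finite because $q>1$. To check A2, rebuild $O_i$ and $O_{i'}$ while ignoring the types with $r_k>r$. The rebuilt pair is independent of the clusters at distance at least $r$ from both sites. It differs from the original pair with probability at most
\[
2\sum_{k:\,r_k>r}p_k\le2\sum_{k:\,2^{-k}<\alpha(r)}p_k\le\alpha(r).
\]
So A2 follows from \eqref{eq:coupling}.

\emph{A divergent series.} Put $\nu_m=\sum_{k:\,m(k)=m}2^{-k}r_k^d\in[0,\infty]$. For $y\in[2^{-k},2^{-k+1})$ we have $\alpha^{-1}(y)\le r_k$. If in addition $y\le\bar F(2^{2^m})$, then $m(k)\ge m$. Hence $L[\bar F(2^{2^m})]\le\sum_{m'\ge m}\nu_{m'}$. Using the monotonicity of the integrand and $\bar F(4)=1$, we get
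\begin{equation}\label{eq:div}
\infty=J\le C\sum_{m\ge1}2^{m/2}\sum_{m'\ge m}\nu_{m'}^{1/2}\le C\sum_{m\ge1}(2^m\nu_m)^{1/2}.
\end{equation}

\emph{A Gaussian limit.} Let $S_n(t)=n^{-1/2}\sum_{i\le n}[2Y_{i1}(t)-1]$, and fix a finite set $\mathcal K$ of types. Write $S_n=S_n'+S_n''$, where $S_n'$ collects the sites that follow a block with type in $\mathcal K$. Given the activity indicators, $S_n'$ and $S_n''$ are independent and symmetric. Consequently
\begin{equation}\label{eq:sym}
P(\|S_n\|_\tau>x)\ge\tfrac12P(\|S_n'\|_\tau>x).
\end{equation}

Let $n_{kB}\le b_k$ be the number of sampled sites that follow block $B$ of type $k$, and put $s_{kn}^2=n^{-1}\sum_Bn_{kB}^2\le b_k$. A site of an active block follows that block with probability at least $1/2$. By Jensen's inequality, $En_{kB}^2\ge p_kb_k^2/4$ for completely sampled blocks. Therefore
\[
\liminf_nEs_{kn}^2\ge p_kb_k/4\ge2^{-k}r_k^d/16 .
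\]
Ignoring all types above $k'\ge k$ changes $s_{kn}^2$ by at most $2b_k\sum_{k''>k'}p_{k''}$ in $L^1$. What remains is an average of bounded variables with a finite range of dependence. It follows that $s_{kn}^2-Es_{kn}^2\to0$ in probability.

Every subsequence thus has a further subsequence along which, almost surely, $s_{kn}^2$ tends to a constant $s_k^2\ge2^{-k}r_k^d/16$ for all $k\in\mathcal K$. The process $S_n'$ is constant on each interval of a fixed finite partition. By the Lindeberg theorem, applied given the activity indicators, it converges in law along this subsequence to
\[
\Gamma=\sum_m\tilde\nu_m^{1/2}\,\Gamma_m,\qquad \tilde\nu_m=\sum_{k\in\mathcal K:\,m(k)=m}s_k^2 .
\]
Here the $\Gamma_m$ are independent, and $\Gamma_m$ takes independent standard normal values on the intervals of level $m$.

\emph{The lower bound.} Choose an interval of level 1 that maximizes $\Gamma_1$, then a subinterval of level 2 that maximizes $\Gamma_2$, and so on. At step $m$ there are at least $2^{2^{m-1}}$ candidates, and their values are independent of the earlier choices. The expected maximum of $k\ge2$ independent standard normal variables is at least a constant times $\sqrt{\log k}$. Hence, for an absolute constant $c_3>0$,
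\[
E\|\Gamma\|_\tau\ge c_3\sum_m(2^m\tilde\nu_m)^{1/2}.
\]
Given $x$, by \eqref{eq:div} we can choose $\mathcal K$ so that this exceeds $2x$ for every subsequential limit. The Gaussian Poincar\'e inequality gives
\[
\Var\|\Gamma\|_\tau\le\max_t\Var\Gamma(t)\le(\pi/2)(E\|\Gamma\|_\tau)^2 .
\]
By the Paley--Zygmund inequality, $P(\|\Gamma\|_\tau>x)\ge[4(1+\pi/2)]^{-1}>1/11$. The portmanteau theorem and \eqref{eq:sym} now yield $\liminf_nP(\|S_n\|_\tau>x)\ge1/22$.

Finally, $\hat\beta_n(t)$ is the logit of $n^{-1}\sum_iY_{i1}(t)$, truncated at $\pm(c+1)$. Since $|\operatorname{logit}y|\ge2|2y-1|$, we have $\sqrt n|\hat\beta_n(t)|\ge\min\{\sqrt n,2|S_n(t)|\}$. This completes the proof. \qed

\end{document}
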